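# ONE SCHEDULE FOR THE WHOLE EFFICIENT FRONTIER: THE EXACT SPEED-UP FOR PARALLEL MACHINES WITH CONTROLLABLE PROCESSING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a single preemptive schedule on $m$ uniform machines can serve the whole efficient frontier for makespan and total compression cost. If it is stopped at any feasible makespan value $d$, its cost should not exceed the optimum for $d$. All job data are known in advance, machine sharing is allowed, and a job compressed to zero length does not affect the makespan. Such a schedule in general needs faster machines, and we determine by how much. For arbitrary release dates and speeds $s_1\ge\dots\ge s_m$ with sum $S$, the worst-case speed-up is exactly $S/\sum_{i=1}^m s_i(1-s_1/S)^{i-1}$, and a schedule with this speed-up can be found in polynomial time. For the worst speeds this value is $(1+\sqrt m)/2+o(1)$. With at most $n$ jobs the worst case is $\Theta(\min\{\sqrt m,\log n/\log\log n\})$. The lower bounds use jobs that can be compressed to zero. For zero release dates the worst-case speed-up equals the optimal competitive ratio of online preemptive makespan minimization, which is at most $e$. It is at most twice that ratio if all jobs are released by the smallest feasible makespan.

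**Key words.** parallel machine scheduling, controllable processing times, bicriteria problems, submodular optimization, speed augmentation

**AMS subject classifications.** 90B35, 90C27, 90C29

## 1. Introduction.

We consider a set $N=\{1,\dots,n\}$ of jobs and $m\ge2$ uniform machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$. Put $s_v=0$ for $v>m$, and denote

$$\mathbf s=(s_1,\dots,s_m),\qquad S_v=\sum_{i=1}^v s_i,\qquad S=S_m,\qquad q=1-s_1/S.$$

Job $j$ becomes available at its *release date* $r(j)\ge0$. Its processing time $p(j)$ is selected from an interval $[l(j),u(j)]$, where $l(j)\ge0$. The selection incurs the *compression cost* $\sum_j w(j)(u(j)-p(j))$, where $w(j)\ge0$. Preemption and migration are permitted. A job with $p(j)=0$ is not processed and does not affect the makespan.

Let $\underline d$ be the smallest feasible makespan. For $d\ge\underline d$, let $W(d)$ be the least cost of a schedule that ends by time $d$. The function $W$ describes the *efficient frontier*.

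Nowicki and Zdrzałka [15] compute the frontier for identical machines, and Shakhlevich and Strusevich [17] for uniform machines, in both cases with zero release dates. Shioura, Shakhlevich, and Strusevich [18] allow different release dates and obtain the optimal processing times in closed form, as functions of $d$. The area is reviewed in [19].

These methods associate a separate schedule with each point of the frontier, so the point has to be chosen before processing starts. We ask what it costs to postpone this choice, that is, to run one schedule and decide later when to stop it.

Some loss is unavoidable. Take two machines of unit speed and three jobs with $\mathbf r=\mathbf l=\mathbf 0$, $\mathbf u=(1,1,2)$, and $\mathbf w=(2,2,1)$. The cost $W(1)=2$ is reached only by running jobs 1 and 2 throughout $[0,1]$. The cost $W(2)=0$ is reached only by running job 3 throughout $[0,2]$.

We measure the loss by the extra speed that removes it. An *$\alpha$-schedule* gives each job a piecewise-constant rate $\xi(j,\tau)\ge0$, equal to zero for $\tau<r(j)$, such that

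$$\sum_{j\in X}\xi(j,\tau)\le\alpha S_{|X|}\quad\text{for all }X\subseteq N\text{ and all }\tau,\tag{1}$$

and such that the amounts $y(j,d)=\int_0^d\xi(j,\tau)\,d\tau$ never exceed $u(j)$. We call it *universal* if for every $d\ge\underline d$

$$y(j,d)\ge l(j),\ j\in N,\qquad\sum_{j\in N}w(j)\bigl(u(j)-y(j,d)\bigr)\le W(d).\tag{2}$$

Here $\underline d$ and $W$ refer to the original speeds. The *required speed-up* of a class of instances is the infimum of those $\alpha$ for which every instance of the class has a universal $\alpha$-schedule.

Condition (1) describes machines of speeds $\alpha\mathbf s$ that may be shared, as in [12]. On any interval of constant rates, sharing can be replaced by ordinary preemptions without changing the amounts processed in that interval [11]. Our lower bounds use only $n$ stopping times. Thus, our bounds also hold for ordinary preemptive schedules, provided that (2) is imposed on an arbitrary finite set of stopping times given in advance.

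Our main result is that for arbitrary release dates and every speed vector the required speed-up is exactly

$$\alpha(\mathbf s)=\frac{S}{\sum_{i=1}^m s_iq^{\,i-1}}.\tag{3}$$

We have not found this question in the literature on controllable processing times. A question of the same type has been studied for earliest arrival flows; see, e.g., [2]. The closest technical results belong to two areas of online scheduling.

In the first area, jobs without release dates are presented one by one, and the preemptive makespan is minimized. Let $\rho(\mathbf s)$ be the optimal competitive ratio. Chen, van Vliet, and Woeginger [4] determine it for identical machines. Epstein [8] shows that it equals expression (3) if the speed ratios are nondecreasing. Ebenlendr, Jawor, and Sgall [5] characterize $\rho(\mathbf s)$ for all speeds and show that (3) is an upper bound on it. That bound can be far from tight, since $\rho(\mathbf s)\le e$, while (3) can be of order $\sqrt m$. The expression is therefore not new. We show that in our problem it remains an upper bound in the presence of release dates, and that release dates make it tight for all speeds.

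In the second area, deadlines have to be met with the help of faster machines. The earliest deadline rule is analyzed in [16] for identical machines and in [10] for uniform machines. For identical machines and algorithms that see only the order of the deadlines, Lam and To [13] prove a lower bound that tends to $e/(e-1)$. Anand, Garg, and Megow [1] present an algorithm of this kind with speed $e/(e-1)$. Their statement, combined with our section 2, would give the bound $e/(e-1)$ for identical machines. Our proofs do not use it.

Table 1 lists the results. The lower bounds in its last three rows use stopping times that precede some release dates. This cannot happen if all $l(j)$ are positive, a case covered by the upper bound in the third row.

TABLE 1. *The required speed-up.*

| Machines | Release dates | Required speed-up | Theorem |
|---|---|---|---|
| Identical | Zero or arbitrary | $1/(1-(1-1/m)^m)$ | 4, 7 |
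| Speeds $\mathbf s$ | Zero | $\rho(\mathbf s)$ | 7 |
| Speeds $\mathbf s$ | At most $\underline d$ | Between $\rho(\mathbf s)$ and $2\rho(\mathbf s)$ | 7 |
| Speeds $\mathbf s$ | Arbitrary | $\alpha(\mathbf s)$ | 4 |
| Worst speeds | Arbitrary | $(1+\sqrt m)/2+o(1)$ | 5 |
| Worst speeds, at most $n$ jobs | Arbitrary | $\Theta(\min\{\sqrt m,\log n/\log\log n\})$ | 5 |

The rest of the paper proceeds as follows. Section 2 reduces the question to an inequality for jobs with fixed processing times. Section 3 proves formula (3), and section 4 examines the worst speeds. Section 5 treats zero and early release dates. Section 6 shows that a delay by the factor $e$ can always replace the extra speed. Section 7 concludes.

## 2. General principles.

In this section, we remove the costs and the controllable processing times from the problem. We write $p(X)=\sum_{j\in X}p(j)$, and similarly for other vectors. For a set of time points, $|\cdot|$ denotes its total length.

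A *system* $Y$ is a finite set of jobs with fixed amounts $p(j)\ge0$ and nonempty *windows* $I(j)=[r(j),d(j))$. For $X\subseteq Y$, let $c_X(\tau)$ be the number of jobs of $X$ whose windows contain $\tau$, and define

$$\operatorname{cap}(X)=\int_0^\infty S_{c_X(\tau)}\,d\tau .$$

By (1), an $\alpha$-schedule gives the jobs of $X$ a total amount of at most $\alpha\operatorname{cap}(X)$ inside their windows. With $T_i=\{\tau\mid c_Y(\tau)\ge i\}$ and $L_i=|T_i|$, we have

$$\operatorname{cap}(Y)=\sum_{i=1}^m s_iL_i.\tag{4}$$

THEOREM 1 (cf. [9, 14]). *The jobs of a system $Y$ can be processed within their windows on the original machines if and only if $p(X)\le\operatorname{cap}(X)$ for all $X\subseteq Y$.*

For a common deadline $d$, the capacity is the submodular function

$$\varphi(X,d)=\int_0^d S_{|\{j\in X\,\mid\, r(j)\le\tau\}|}\,d\tau .$$

For $d\ge\max_jr(j)$ this is the rank function used in [18]. Number the jobs so that $w(1)\ge\dots\ge w(n)$, and put $N_t=\{1,\dots,t\}$. Let $\lambda_t(j)=u(j)$ for $j\le t$ and $\lambda_t(j)=l(j)$ for $j>t$. Define

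$$\psi_t(d)=u(N_t)+\min_{X\subseteq N}\{\varphi(X,d)-\lambda_t(X)\},\qquad0\le t\le n.\tag{5}$$

For $d\ge\underline d$ the vector $\mathbf l$ is feasible, so $\psi_0(d)=0$.

THEOREM 2 (cf. [18, Theorems 1 and 2]). *For $d\ge\underline d$, the processing times $p^*(t,d)=\psi_t(d)-\psi_{t-1}(d)$, $1\le t\le n$, are feasible for the deadline $d$ and have cost $W(d)$.*

Between consecutive release dates, and after the last one, each $\psi_t$ is concave with slopes in $\{S_0,\dots,S_m\}$. Hence, the functions $p^*(j,\cdot)$ are continuous and piecewise linear, with $O(n^2m)$ break points in total. They can be computed in polynomial time by applying the algorithm of [18, section 4] to the released jobs in each of these ranges. Notice that $p^*(j,d)=0$ if $d\le r(j)$, and that $p^*(j,d)=u(j)$ for large $d$.

We first show that a later deadline never makes a job shorter. The argument is of the type introduced by Topkis [20].

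LEMMA 1. *Each function $p^*(t,\cdot)$ is nondecreasing on $[\underline d,\infty)$.*

*Proof.* Let $\underline d\le d\le d'$. Let $X$ attain the minimum in (5) for $\psi_t(d')$, and let $Z$ attain it for $\psi_{t-1}(d)$. The set function $\varphi(\cdot,d')-\varphi(\cdot,d)$ is nondecreasing and $\varphi(\cdot,d)$ is submodular, so

$$\varphi(X,d')-\varphi(X\cap Z,d')\ge\varphi(X,d)-\varphi(X\cap Z,d)\ge\varphi(X\cup Z,d)-\varphi(Z,d).$$

Since $\lambda_t\ge\lambda_{t-1}$, we also have

$$\lambda_t(X)+\lambda_{t-1}(Z)\le\lambda_t(X\cup Z)+\lambda_{t-1}(X\cap Z).$$

Use $X\cup Z$ as a candidate for $\psi_t(d)$ and $X\cap Z$ as a candidate for $\psi_{t-1}(d')$. The two inequalities give $\psi_t(d')+\psi_{t-1}(d)\ge\psi_t(d)+\psi_{t-1}(d')$, that is, $p^*(t,d')\ge p^*(t,d)$. ∎

The next lemma tells us when one schedule can keep up with growing demands. Its proof extends the network of Federgruen and Groenevelt [9].

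LEMMA 2. *Let $d_0\ge0$. For $j\in N$, let $f(j,d)$ be a nondecreasing function of $d$ that vanishes if $d<d_0$ or $d\le r(j)$. Assume that on $[d_0,\infty)$ it is continuous, piecewise linear, and eventually constant. Suppose that*

$$\sum_{j\in Y}f(j,d(j))\le\alpha\operatorname{cap}(Y)\tag{6}$$

*for all $Y\subseteq N$ and all deadlines with $d(j)\ge d_0$ and $d(j)>r(j)$. Then there are piecewise-constant rates that respect the release dates, satisfy* (1), *and give $f(j,d)\le y(j,d)\le\max_{d'}f(j,d')$ for all $j$ and $d$.*

*Proof.* Let $0=\tau_0<\dots<\tau_H$ consist of zero, $d_0$, the release dates, and all break points. Put $b_{kv}=\alpha(\tau_k-\tau_{k-1})(s_v-s_{v+1})$. Build a network with nodes $(j,k)$ and $[k,v]$, where $j\in N$, $1\le k\le H$, $1\le v\le m$, and with the following arcs:

- from the source to $(j,k)$, of capacity $f(j,\tau_k)-f(j,\tau_{k-1})$;
- from $(j,k)$ to $(j,k-1)$ for $k\ge2$, of infinite capacity;
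- from $(j,k)$ to $[k,v]$ if $r(j)\le\tau_{k-1}$, of capacity $b_{kv}$;
- from $[k,v]$ to the sink, of capacity $vb_{kv}$.

Consider a cut of finite capacity. For each $j$ there is a grid point $d(j)$ such that $(j,k)$ is on the source side exactly when $\tau_k\le d(j)$. Let $Y$ consist of the jobs with $f(j,d(j))>0$. The arcs incident to $[k,v]$ contribute at least $b_{kv}\min\{v,c_Y(\tau_{k-1})\}$ to the cut. For every integer $c\ge0$,

$$\sum_{v=1}^m(s_v-s_{v+1})\min\{v,c\}=S_c.\tag{7}$$

Thus, the cut has capacity at least

$$\sum_{j\in N}f(j,\tau_H)-\sum_{j\in Y}f(j,d(j))+\alpha\operatorname{cap}(Y).$$

By (6), a maximum flow saturates all arcs that leave the source.

In $[\tau_{k-1},\tau_k)$, process job $j$ at a constant rate, giving it the amount that flows from $(j,k)$ to the nodes $[k,v]$. Condition (1) follows from (7). Job $j$ receives $f(j,\tau_H)$ in total. Its flow moves only toward earlier intervals, so $y(j,\tau_k)\ge f(j,\tau_k)$ for all $k$. From $d_0$ onward both functions are linear between grid points, and before $d_0$ there is no demand. ∎

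Call a system *prefix-feasible* if, for every $D$, the jobs with $d(j)\le D$ can be completed by time $D$ on the original machines. Here the release dates must be respected, but the individual deadlines may be violated. If the windows of a subset $X$ of such a system lie in an interval $Q$, then taking $D=\max_{j\in X}d(j)$ gives

$$p(X)\le S_{|X|}\,|Q|.\tag{8}$$

In particular, $p(j)\le s_1|I(j)|$.

ALGORITHM UNIVERSAL.

INPUT: An instance and a number $\alpha$

OUTPUT: A universal $\alpha$-schedule, provided that the condition of Theorem 3(i) holds

**Step 1.** Compute $\underline d$ and the functions $p^*(j,\cdot)$.

**Step 2.** Set $d_0=\underline d$. Define $f(j,d)=p^*(j,d)$ for $d\ge d_0$ and $f(j,d)=0$ otherwise.

**Step 3.** Find a maximum flow in the network of Lemma 2 and output the corresponding rates.

The network has polynomial size, so the algorithm runs in polynomial time.

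THEOREM 3. (i) *Given an instance, suppose that $p(Y)\le\alpha\operatorname{cap}(Y)$ for every prefix-feasible system $Y\subseteq N$ with the given release dates and with deadlines $d(j)\ge\underline d$. Then Algorithm Universal finds a universal $\alpha$-schedule, and $y(j,d)\ge p^*(j,d)$ for all $j$ and all $d\ge\underline d$.*

(ii) *Let $Y$ be a prefix-feasible system with $p(Y)>\alpha\operatorname{cap}(Y)$, and let $\beta\ge1$. There is an instance with the same jobs and release dates, and with $\mathbf l=\mathbf 0$, in which every $\alpha$-schedule has cost greater than $\beta W(d)$ at one of the times $d=d(j)$.*

*Proof.* (i) Take $Y$ and deadlines as in Lemma 2, and put $p(j)=p^*(j,d(j))$. If $d(j)\le D$, then $p(j)\le p^*(j,D)$ by Lemma 1. Since $p^*(\cdot,D)$ is feasible for the deadline $D$, the system is prefix-feasible, and (6) holds. Lemma 2 gives $p^*(j,d)\le y(j,d)\le u(j)$, which implies (2).

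(ii) Number the jobs of $Y$ as $1,\dots,n$ in nondecreasing order of their deadlines. Put $l(j)=0$, $u(j)=p(j)$, and $w(j)=R^{-j}$ for a number $R>1$. The first $t$ jobs can be completed by time $d(t)$, so $W(d(t))\le R^{-t-1}p(Y)$.

Suppose that an $\alpha$-schedule has cost at most $\beta W(d(t))$ at time $d(t)$ for every $t$. Then $p(t)-y(t,d(t))\le\beta p(Y)/R$. Summing over $t$ yields

$$(1-n\beta/R)\,p(Y)\le\sum_{t=1}^ny(t,d(t))\le\alpha\operatorname{cap}(Y),$$

which is false for large $R$. ∎

It remains to find how large the ratio $p(Y)/\operatorname{cap}(Y)$ can be for a prefix-feasible system.

## 3. Uniform machines, different release dates: The exact speed-up.

In this section, we show that the supremum of this ratio is $\alpha(\mathbf s)$. We begin with one inequality for each level set $T_i$. The estimate used for a single interval is known in real-time scheduling as the forced-forward demand bound; see [3].

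LEMMA 3. *For a prefix-feasible system $Y$ and every $i\ge1$,*

$$p(Y)\le SL_i+s_1\sum_{k=1}^{i-1}L_k.\tag{9}$$

*Proof.* The set $T_i$ is a disjoint union of maximal intervals $[a,b)$. Assign job $j$ to such an interval if $a<d(j)\le b$. Each job is assigned at most once. Put $J(j)=I(j)\cap[0,a)$ for a job assigned to $[a,b)$, and $J(j)=I(j)$ for an unassigned job.

The jobs assigned to $[a,b)$ can be completed together by time $b$. In such a schedule, job $j$ receives at most $s_1|J(j)|$ before time $a$, and the machines deliver at most $S(b-a)$ afterward. An unassigned job has $p(j)\le s_1|J(j)|$ by (8). Therefore

$$p(Y)\le SL_i+s_1\sum_{j\in Y}|J(j)|.$$

We claim that every point $\tau$ lies in at most $i-1$ of the sets $J(j)$. This is clear if $\tau\notin T_i$. Suppose that $\tau$ lies in a maximal interval $[a,b)$ and in $J(j)$. Then $d(j)>a$ and $j$ is not assigned to $[a,b)$, so $d(j)>b$. Since $r(j)\le\tau<b$, the window $I(j)$ contains $b$. As $b\notin T_i$, there are at most $i-1$ such jobs.

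It follows that $\sum_j|J(j)|\le\int\min\{c_Y(\tau),i-1\}\,d\tau=\sum_{k<i}L_k$. ∎

The release dates no longer appear in (9). These inequalities can therefore be combined in the way that leads to the bound (3) in the online problem; cf. [5, 8].

LEMMA 4. *Every prefix-feasible system satisfies $p(Y)\le\alpha(\mathbf s)\operatorname{cap}(Y)$.*

*Proof.* Define $z_i=\sum_{k\ge0}s_{i+k}q^k$. Then $z_i\ge z_{i+1}$, $z_{m+1}=0$, $z_i=s_i+qz_{i+1}$, and $\alpha(\mathbf s)=S/z_1$. Multiply (9) by $z_i-z_{i+1}$ and sum over $1\le i\le m$. This gives

$$z_1p(Y)\le\sum_{i=1}^m\bigl(S(z_i-z_{i+1})+s_1z_{i+1}\bigr)L_i=S\sum_{i=1}^m(z_i-qz_{i+1})L_i=S\sum_{i=1}^ms_iL_i .$$

Now apply (4). ∎

For the lower bound we use a tree of nested windows. To meet its own deadline, each job needs the fastest machine throughout its window. When the deadline of an ancestor applies instead, the job is small enough to be left to the slower machines.

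Take an integer $B\ge mS/s_2$ and put

$$\varepsilon=\frac{q}{B+m},\qquad\theta=B\varepsilon<q.$$

We define systems $Y_h$, $h\ge1$, with windows inside $[0,1)$. Each has a *root* job with window $[0,1)$ and amount $s_1$. The system $Y_1$ has no other jobs. For $h>1$, the system $Y_h$ also contains $B$ copies of $Y_{h-1}$, with times and amounts multiplied by $\varepsilon$. The copies are placed in the intervals $[k\varepsilon,(k+1)\varepsilon)$, $0\le k<B$.

The windows at depth $i$ are disjoint and have total length $\theta^i$, where the root has depth zero. Hence,

$$p(Y_h)=s_1\sum_{i=0}^{h-1}\theta^i\le\frac{s_1}{1-q}=S,\qquad\operatorname{cap}(Y_h)=\sum_{i=1}^hs_i\theta^{i-1}.\tag{10}$$

LEMMA 5. *The system $Y_h$ is prefix-feasible.*

*Proof.* We first show that all jobs of $Y_h$ can be completed by time 1. Process the root on $M_1$. For the other jobs we apply Theorem 1 to the machines $M_2,\dots,M_m$ and the common deadline 1. Let $X$ be a nonempty set of these jobs. Each of them has amount at most $s_1\varepsilon$ and is released before $\theta$.

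If $|X|<m-1$, the capacity available to $X$ is at least $s_2(1-q)=s_1s_2/S$. This suffices, because $p(X)\le ms_1\varepsilon\le ms_1/B\le s_1s_2/S$.

If $|X|\ge m-1$, let $a$ be the $(m-1)$th smallest release date in $X$. The available capacity is at least $(S-s_1)(1-a)=Sq(1-a)$. At most $m-2$ jobs of $X$ are released before $a$. The others belong to copies whose intervals meet $[a,\theta)$, and these intervals have total length at most $\theta-a+\varepsilon$. By (10), each copy has total amount at most $S\varepsilon$. Thus,

$$p(X)\le(m-2)s_1\varepsilon+S(\theta-a+\varepsilon)\le S(\theta+m\varepsilon-a)=S(q-a)\le Sq(1-a).$$

This proves the first assertion. By scaling, every job can be processed, together with all its descendants, inside its own window.

Now fix $D$. The set of jobs with $d(j)\le D$ is closed under taking descendants, so it is a union of complete subtrees. The roots of the maximal subtrees have disjoint windows that end by time $D$. Process each of these subtrees inside the window of its root. ∎

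Let $h\to\infty$ and then $B\to\infty$ in (10). Then $p(Y_h)\to S$ and $\operatorname{cap}(Y_h)\to\sum_is_iq^{i-1}$, so the ratio tends to $\alpha(\mathbf s)$. Together with Lemma 4 and Theorem 3, this proves our main result.

THEOREM 4. *For any speeds $\mathbf s$ and arbitrary release dates, every instance has a universal $\alpha(\mathbf s)$-schedule, which can be found in polynomial time. For every $\alpha<\alpha(\mathbf s)$, some instance with $\mathbf l=\mathbf 0$ has no universal $\alpha$-schedule. The latter remains true if $W(d)$ in* (2) *is multiplied by any fixed factor $\beta\ge1$.*

For identical machines $q=1-1/m$, and $\alpha(\mathbf s)=1/(1-(1-1/m)^m)<e/(e-1)$.

The systems $Y_h$ also extend the lower bound of [13] to all speed vectors. Consider a deterministic algorithm that is told only the order of the deadlines, not their values. Suppose that with speed-up $\alpha$ it meets the deadlines of every feasible input. Number the jobs of $Y_h$ by their deadlines. For given $t$ and $\eta>0$, assign the deadline $d(t)+j\eta$ to each job $j\le t$, and very large increasing deadlines to the other jobs. All these inputs are feasible, and the algorithm cannot tell them apart. It therefore completes each job $t$ by time $d(t)$, which forces $\alpha\ge\alpha(\mathbf s)$.

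## 4. Uniform machines, different release dates: The worst speeds.

In this section, we maximize over the speeds, first for an unrestricted number of jobs and then for at most $n$ jobs.

LEMMA 6. *The supremum of $\alpha(\mathbf s)$ over all speed vectors of length $m$ is at least $(1+\sqrt m)/2$, and it equals $(1+\sqrt m)/2+o(1)$ as $m\to\infty$.*

*Proof.* Scale the speeds so that $s_1=1$; then $1<S\le m$. Chebyshev's sum inequality, applied to the terms with $i\ge2$, gives

$$\sum_{i=1}^ms_iq^{i-1}\ge1+\frac{S-1}{m-1}\sum_{i=2}^mq^{i-1}=1+\frac{(S-1)^2}{m-1}(1-q^{m-1}),$$

with equality if $s_2=\dots=s_m$. Define

$$F(S)=\frac{S}{1+(S-1)^2/(m-1)}=\frac{m-1}{S+m/S-2}.$$

The maximum of this function is $F(\sqrt m)=(1+\sqrt m)/2$. The speeds $s_2=\dots=s_m=1/(1+\sqrt m)$ have $S=\sqrt m$ and give $\alpha(\mathbf s)\ge F(\sqrt m)$.

For all speeds, $\alpha(\mathbf s)\le F(S)/(1-q^{m-1})$. If $S\le m^{2/3}$, then $q^{m-1}\le\exp(-(m-1)m^{-2/3})$, and hence $\alpha(\mathbf s)\le F(\sqrt m)+o(1)$. If $S>m^{2/3}$, we use $q^{m-1}\le(1-1/m)^{m-1}\le1/2$ to obtain $\alpha(\mathbf s)\le2(m-1)/(S-1)=O(m^{1/3})$. ∎

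The systems $Y_h$ have many jobs. The next lemma shows that a large ratio cannot be obtained with few.

LEMMA 7. *Let $Y$ be a prefix-feasible system with at most $n$ jobs, where $n\ge2$, and let $b\ge2$. Then*

$$p(Y)\le\bigl(1+32\lceil\log n/\log b\rceil+4b\bigr)\operatorname{cap}(Y).$$

*Proof.* Write $c=c_Y$ and $\Phi=\operatorname{cap}(Y)$. Let $\Lambda$ be the largest window length, so that $\Phi\ge s_1\Lambda$. The jobs with $|I(j)|\le\Lambda/n$ have total amount at most $s_1\Lambda\le\Phi$. Divide the other jobs into $g=\lceil\log n/\log b\rceil$ *groups*, each with window lengths in a range $(\mu,b\mu]$.

Let $v(j)\ge1$ be the largest $v$ with $|I(j)\cap T_v|\ge|I(j)|/2$. Then $c(\tau)\le v(j)$ on at least half of $I(j)$. Hence,

$$\sum_js_{v(j)}|I(j)|\le2\sum_j\int_{I(j)}s_{c(\tau)}\,d\tau=2\int_{T_1}c(\tau)s_{c(\tau)}\,d\tau\le2\Phi.\tag{11}$$

Job $j$ has *class* $k\ge0$ if $2^ks_1\le S_{v(j)}<2^{k+1}s_1$. Let $U_k$ be the union of the windows of class $k$, and let $E_k=\{\tau\mid S_{c(\tau)}\ge2^ks_1\}$. At least half of each window of class $k$ lies in $E_k$. A minimal family of these windows that covers $U_k$ covers no point more than twice, so $|U_k|\le4|E_k|$. Also, $\sum_k2^ks_1|E_k|\le2\Phi$. Therefore

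$$\sum_k2^ks_1|U_k|\le8\Phi.\tag{12}$$

Fix a group with range $(\mu,b\mu]$ and a class $k$. Divide their common jobs into *bundles*, according to the component of $U_k$ that contains $I(j)$ and the value of $\lfloor r(j)/(b\mu)\rfloor$. For a bundle $X$, let $Q_X$ be the smallest interval that contains its windows. Then $Q_X\subseteq U_k$, and $|Q_X|\le2b\mu\le2b|I(j)|$ for $j\in X$. Each point lies in at most two of these intervals, so their total length is at most $2|U_k|$.

With $v=\max_{j\in X}v(j)$, we have

$$S_{|X|}\le S_v+|X|s_v\le2^{k+1}s_1+\sum_{j\in X}s_{v(j)}.$$

By (8), it follows that

$$p(X)\le2^{k+1}s_1|Q_X|+2b\sum_{j\in X}s_{v(j)}|I(j)|.$$

Sum over all bundles, classes, and groups. By (12), the first terms contribute at most $32\Phi$ for each group. By (11), the second terms contribute at most $4b\Phi$ altogether. ∎

The choice $b=2+\sqrt{\log n}$ gives the bound $O(\log n/\log\log n)$.

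To match it, let $K\ge2$ be even. Take $K^2$ machines, one of speed 1 and the others of speed $1/(K+1)$, so that $S=K$. Construct $Y_h$ with $h=K/2$ and $B=K^3(K+1)$. This system has at most $B^h\le K^{3K}$ jobs, and $\theta\ge(1-1/K)^2\ge1-1/h$. By (10),

$$p(Y_h)\ge\sum_{i=0}^{h-1}\Bigl(1-\frac ih\Bigr)\ge\frac K4,\qquad\operatorname{cap}(Y_h)\le S_h<\frac32 .$$

Thus, the ratio exceeds $K/6$. Adding further machines of speed $1/(K+1)$ preserves prefix-feasibility. It leaves $\operatorname{cap}(Y_h)$ unchanged, because at most $h$ windows overlap.

Given $m$ and $n$, choose the largest even $K$ with $K^2\le m$ and $K^{3K}\le n$. If there is none, then $m$ or $n$ is bounded, and the trivial lower bound 1 suffices. Applying Theorems 3 and 4, we obtain the following.

THEOREM 5. *For $m$ machines with arbitrary speeds and jobs with arbitrary release dates and lower bounds $l(j)\ge0$, the required speed-up is $(1+\sqrt m)/2+o(1)$. If the number of jobs is at most $n$, where $n\ge4$, it is $\Theta(\min\{\sqrt m,\log n/\log\log n\})$.*

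## 5. Uniform machines, zero or early release dates: Constant speed-up.

In this section, we show that the growth in Theorem 5 disappears if all jobs are released by the first possible stopping time.

For a sequence of positive amounts $p(1),\dots,p(k)$, all available at time zero, let $C_t^*$ be the optimal preemptive makespan of the first $t$ jobs.

THEOREM 6 (cf. [5, 7]). *The optimal competitive ratio for online preemptive makespan minimization with speeds $\mathbf s$ is*

$$\rho(\mathbf s)=\sup\frac{\sum_{j=1}^kp(j)}{\sum_{i=1}^ks_iC^*_{k-i+1}},\tag{13}$$

*where the supremum is over all finite sequences. Moreover, $\rho(\mathbf s)\le e$.*

THEOREM 7. *For speeds $\mathbf s$ and zero release dates, the required speed-up is exactly $\rho(\mathbf s)$. For the instances with $r(j)\le\underline d$ for all $j$, it lies between $\rho(\mathbf s)$ and $2\rho(\mathbf s)$.*

*Proof.* Take a prefix-feasible system with zero release dates. Discard the jobs of amount zero and number the remaining $k$ jobs by their deadlines. Then $L_i=d(k-i+1)\ge C^*_{k-i+1}$, so (4) and (13) give $p(Y)\le\rho(\mathbf s)\operatorname{cap}(Y)$. Conversely, any sequence becomes a prefix-feasible system if we put $d(t)=C_t^*$, and its ratio is then the quotient in (13). Theorem 3 proves the first assertion, and with it the lower bound in the second.

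Now let $Y$ be prefix-feasible, with $r(j)\le\underline d\le d(j)$ for all $j$. The jobs with $2|I(j)|\le D$ have windows inside $[\underline d-D/2,\underline d+D/2]$. By (8), every set $X$ of such jobs has $p(X)\le DS_{|X|}$. By Theorem 1, the same amounts with the windows $[0,2|I(j)|)$ form a prefix-feasible system.

Let $\ell_1\ge\ell_2\ge\cdots$ be the original window lengths, padded with zeros. The first part of the proof gives $p(Y)\le2\rho(\mathbf s)\sum_is_i\ell_i$. For each $v$,

$$\sum_{i\le v}\ell_i\le\int\min\{c_Y(\tau),v\}\,d\tau=\sum_{i\le v}L_i .$$

Multiplying by $s_v-s_{v+1}$ and summing over $v$, we get $\sum_is_i\ell_i\le\operatorname{cap}(Y)$. Theorem 3(i) completes the proof. ∎

The same argument with $d_0=\max\{\underline d,\max_jr(j)\}$ in place of $\underline d$ gives the bound $2\rho(\mathbf s)$ for any instance, provided that (2) is imposed only for $d\ge d_0$. For identical machines $\rho(\mathbf s)=\alpha(\mathbf s)$ by [4], so release dates do not affect the required speed-up.

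## 6. Uniform machines, different release dates: Delay instead of speed-up.

In this section, we keep the original machines and allow each point of the frontier to be reached later. We use randomized doubling, which is applied to preemptive scheduling in [6]. A concavity argument then removes the randomness.

LEMMA 8. *Let $Y$ be prefix-feasible. If all its deadlines are multiplied by $e$, the resulting capacity is at least $p(Y)$.*

*Proof.* Number the jobs by their deadlines. Write $\operatorname{cap}[\mathbf C]$ for the capacity of $Y$ with windows $[r(j),C(j))$.

For $x\in[0,1)$ and integers $i$, put $D_i=e^{i+x}$. The jobs with $D_{i-1}<d(j)\le D_i$ can be completed in $[0,D_i]$. Shift their schedule to the right by $D_i/(e-1)$, so that it occupies $[D_i/(e-1),D_{i+1}/(e-1)]$. These intervals do not overlap. Hence, $p(Y)\le\operatorname{cap}[\mathbf C_x]$, where $C_x(j)=eD_i/(e-1)$ for the jobs just described. If $x$ is uniformly distributed, then $\ln(D_i/d(j))$ is uniform on $[0,1)$, and the mean of $C_x(j)$ is $e\,d(j)$.

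All vectors $\mathbf C_x$ lie in the convex set of nondecreasing vectors $\mathbf C\ge\mathbf d$. Let $A(\tau)$ be the number of jobs of $Y$ released by time $\tau$. For $\mathbf C$ in this set, extending the windows one at a time, from the last job to the first, gives

$$\operatorname{cap}[\mathbf C]=\operatorname{cap}[\mathbf d]+\sum_j\int_{d(j)}^{C(j)}s_{A(\tau)-j+1}\,d\tau .$$

The integrands are nonincreasing, so this function is concave on the set. Jensen's inequality yields $p(Y)\le\operatorname{cap}[e\mathbf d]$. ∎

Apply Lemma 2 with $\alpha=1$, $d_0=e\underline d$, and $f(j,d)=p^*(j,d/e)$ for $d\ge d_0$. To check (6), discard the jobs with zero demand and divide the other deadlines by $e$. The resulting system is prefix-feasible by Lemma 1, so Lemma 8 applies. We arrive at the following statement.

THEOREM 8. *Every instance has a $1$-schedule such that $y(j,ed)\ge p^*(j,d)$ for all $j$ and all $d\ge\underline d$. In particular, its cost at time $ed$ is at most $W(d)$.*

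## 7. Conclusion.

We have determined the worst-case speed-up that lets one schedule serve the whole efficient frontier. The argument has three stages.

*Stage* 1. The closed-form solution of [18] is monotone in the deadline. A minimum cut then reduces the infinitely many stopping times to one deadline for each job.

*Stage* 2. The level sets of the resulting windows yield the inequalities (9), which do not involve the release dates.

*Stage* 3. A tree of nested windows makes all these inequalities asymptotically tight, for any speeds.

Release dates leave the required speed-up unchanged on identical machines, but can raise it from a constant to about $\sqrt m/2$ on uniform machines. A constant delay, on the other hand, always suffices.

Three questions remain open here. The first is the exact speed-up when all jobs are released by time $\underline d$, which Theorem 7 determines within a factor of two. The second is the best delay factor for given speeds and arbitrary release dates. The third is whether the speed-up $\alpha(\mathbf s)$ still suffices if each job becomes known only at its release date.
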